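# Modulus-based methods with n absolute values per step for the linear complementarity problem: classification and limits on convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iteration methods for the linear complementarity problem are often obtained from a new equivalent fixed-point form. We ask how many such forms exist and how much a new one can gain. For a P-matrix $A$ of order $n$, we consider all forms that consist of linear operations and scalar absolute values and have a unique fixed point for each right-hand side. At least $n$ absolute values are needed. If exactly $n$ are used, their arguments at the fixed point must be the classical modulus variables, and if they are taken simultaneously, the method has a normal form. In particular, the methods of Wu and Li and of Bai with parameter matrix $\Omega$ form the same class, up to a change of variables, exactly when $A-\Omega$ is nonsingular.

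For symmetric positive definite matrices of condition number $\kappa$ and unrestricted order, we prove that the best worst-case error reduction per step over all forms with $n$ absolute values lies between $c^{20}$ and $c$, where $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This allows arbitrary linear algebra, unlimited memory, nested (Gauss-Seidel type) absolute values, and changes of form that are fixed in advance and preserve the fixed point. For simultaneous absolute values the best value is $c$.

**Keywords:** Linear complementarity problem; matrix splitting; fixed-point form; convergence; lower bound

**AMS classification:** 90C33, 65F10, 68Q17

## 1 Introduction

Convex quadratic programs, contact problems and free boundary problems lead to the linear complementarity problem (LCP), see [1]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $z\in\mathbb R^n$ with

$$w=Az+q\ge0,\quad z\ge0,\quad z^Tw=0. \tag{1.1}$$

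Many iteration methods start by rewriting (1.1) as an equation. Let $\Omega$ be a positive diagonal matrix. The projected relaxation methods [2, 3] come from the form

$$z=(z-\Omega^{-1}(Az+q))_+ . \tag{1.2}$$

Building on the change of variables of van Bokhoven [4] and a splitting $A=M-N$, Bai [5] introduced the modulus-based matrix splitting methods. With his scaling constant set to 2, they read

$$(\Omega+M)x^{(k+1)}=Nx^{(k)}+(\Omega-A)|x^{(k)}|-2q,\qquad z=x_+ . \tag{1.3}$$

They include the modified modulus method [6] and have two-step, accelerated and two-sweep variants [7–9]. Wu and Li [10] found a further form that needs no change of variables, and obtained

$$(\Omega+M)z^{(k+1)}=Nz^{(k)}+|(A-\Omega)z^{(k)}+q|-q. \tag{1.4}$$

They remark that neither of the classes (1.3) and (1.4) contains the other. The recent survey [11] describes more forms and methods.

Each of (1.2)–(1.4) evaluates $n$ scalar absolute values per step, and everything else is linear. This suggests a question: *what are all the equivalent forms of this kind, and can one that has not yet been found give a substantially faster method?*

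For P-matrices we show that van Bokhoven's variable is present in every such form (Theorem 3.1). We classify the forms whose absolute values are taken simultaneously (Theorem 3.2), and thereby determine the relation between (1.3) and (1.4). For symmetric positive definite (SPD) matrices of condition number $\kappa$ and unrestricted order, we then show that no such form improves on the worst-case order $\sqrt\kappa$ of steps per digit (Theorems 4.1 and 4.2). The main difficulty is nested absolute values, since one sweep can then pass information through all $n$ of them, in an order that the method chooses after seeing $A$.

The closest classification results that we know are Ryu's uniqueness theorem for Douglas-Rachford splitting [12], from which we borrow the word "frugal", and the representation theory in [13]. There a method must work for all monotone operators in a class and accesses them through oracles. Here it needs to work for only one matrix, on which all its coefficients may depend. The substitution linking (1.3) and (1.4) has a known continuous-time analogue for firing-rate models [14].

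The factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is attained in [6], and is known to be tight for Douglas-Rachford splitting [15]. The lower bounds in [16, 17] restrict the access to $A$ or the coefficient matrices. They do not apply here, because our methods may use $A^{-1}$ and so solve $Az=-q$ in one step. Our tools include the abs-normal form [18], the rank method of communication complexity [19], an ordering argument of Alon and Maass [20], and the polynomial degree argument for parity [21].

Section 2 collects notation and lemmas. Section 3 defines and classifies the methods, and Section 4 proves the lower bounds. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $x_+=(|x|+x)/2$, $\|\cdot\|$ for the Euclidean norm and $\rho(\cdot)$ for the spectral radius. For a splitting we require only that $\Omega+M$ be nonsingular. A *signature matrix* is $S=\operatorname{diag}(s_i)$ with $s_i=\pm1$. We put $E=(I+S)/2$ and denote by $A[S]$ the principal submatrix on $\{i:s_i=1\}$, the empty determinant being 1. A *P-matrix* is a matrix whose principal minors are all positive.

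**Lemma 2.1** [1] *If $A$ is a P-matrix, then (1.1) has exactly one solution $z(q)$ for every $q$.*

Put $w(q)=Az(q)+q$. The complementary cone $\mathcal C_S$ is generated by the $n$ independent vectors $-Ae_i$ (for $s_i=1$) and $e_i$ (for $s_i=-1$). Thus $q\in\mathcal C_S$ if and only if $Sz(q)=z(q)$ and $Sw(q)=-w(q)$. These cones cover $\mathbb R^n$. On $\mathcal C_S$, the function $z(q)$ agrees with a linear map having the same range as $E$, so these $2^n$ linear maps are distinct.

For $\nu=2^b$, the Sylvester matrix $U=\nu^{-1/2}((-1)^{x\cdot y})_{x,y\in\mathbb F_2^b}$ is symmetric and orthogonal. The signature matrix $D(u)=\operatorname{diag}((-1)^{u\cdot x})$ exchanges columns $y$ and $y+u$ of $U$. Hence $\Pi(v)=UD(v)U$ is the permutation matrix of $x\mapsto x+v$, and

$$\Pi(v)D(u)\Pi(v)=(-1)^{u\cdot v}D(u). \tag{2.1}$$

The next two lemmas are standard, see [19] and [20].

**Lemma 2.2** *A real matrix indexed by $u,v\in\mathbb F_2^a$, of rank at most $\frac34 2^a$, differs from $((-1)^{u\cdot v})$ by at least $\frac12$ in some entry.*

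**Proof.** All singular values of $((-1)^{u\cdot v})$ equal $2^{a/2}$. By the Eckart-Young theorem, the squared Frobenius distance is at least $\frac14 2^a\cdot2^a$. □

**Lemma 2.3** *Given $r\ge1$ linear orders on a set of at least $2^r\mu$ elements, there are disjoint subsets $\mathcal X,\mathcal Y$ of size $\mu$ such that, in each order, one of them entirely precedes the other.*

**Proof.** The case $r=1$ is clear. For $r>1$, take sets of size $2\mu$ for the first $r-1$ orders, and halve their union according to the last order. The first half contains at least $\mu$ elements of one set. The second half then contains at least $\mu$ elements of the other. □

## 3 Modulus-based methods with n absolute values

In this section $A$ is a P-matrix. Any step built from linear operations and $p$ scalar absolute values can be written as follows.

**Method 3.1** *Let $F,G,H,J,K,\Lambda$ be real matrices that may depend on $A$ but not on $q$, where $\Lambda$ is strictly lower triangular after a symmetric permutation. Given a state $y^{(k)}\in\mathbb R^d$, compute $t^{(k)}\in\mathbb R^p$ and $y^{(k+1)}$ from*

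$$t^{(k)}=Hy^{(k)}+\Lambda|t^{(k)}|+Jq,\qquad y^{(k+1)}=Fy^{(k)}+G|t^{(k)}|+Kq. \tag{3.1}$$

*The output $z^{(k+1)}$ is a fixed linear function of $(y^{(k)},|t^{(k)}|,q)$.*

The permutation gives the *evaluation order* of the components of $t$. We call (3.1) an *equivalent form* if, for every $q$, it has exactly one fixed point $y(q)$ and the output there is $z(q)$. The corresponding value of $t$ is denoted by $t(q)$. An equivalent form is *frugal* if $p=n$, and *simultaneous* if $\Lambda=0$. For example:

(a) The methods (1.3) and (1.4) and the projected Jacobi method are simultaneous frugal forms with $d=n$.

(b) Projected SOR is a frugal form that is in general not simultaneous. So are the relaxation versions of the accelerated method [8], with state $(x,|x|)$.

(c) Two-sweep methods [9] keep earlier iterates in the state, so that $d>n$.

(d) Two-step methods [7] and projected symmetric SOR alternate between two frugal forms with a common fixed point.

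Permuting the components of $t$, or multiplying them by nonzero constants, preserves the shape of (3.1).

**Theorem 3.1** *Every equivalent form has $p\ge n$. If $p=n$, then after a unique permutation and rescaling of $t$ there are a positive diagonal matrix $\Omega$ and matrices $Y_1,Y_2$ such that, for all $q$,*

$$t(q)=z(q)-\Omega^{-1}w(q),\qquad y(q)=Y_1z(q)+Y_2w(q). \tag{3.2}$$

**Proof.** For a signature matrix $\Sigma$ of order $p$, let $\mathcal D_\Sigma=\{q:\Sigma t(q)\ge0\}$. The triples $(y(q),t(q),q)$ with $q\in\mathcal D_\Sigma$ are exactly the solutions of $\Sigma t\ge0$ and of the fixed-point equations with $|t|$ replaced by $\Sigma t$. They form a polyhedral cone that projects injectively onto $\mathcal D_\Sigma$. Hence $\mathcal D_\Sigma$ is a polyhedral cone on which $y(q)$, $t(q)$, $|t(q)|$, and therefore $z(q)$, are linear.

The cones $\mathcal D_\Sigma$ cover $\mathbb R^n$. Since $z(q)$ is given by different linear maps on different $\mathcal C_S$, a full-dimensional $\mathcal D_\Sigma$ has a full-dimensional intersection with exactly one $\mathcal C_S$. That intersection is closed and dense in $\mathcal D_\Sigma$, so $\mathcal D_\Sigma\subseteq\mathcal C_S$. By the same density argument, each $\mathcal C_S$ is the union of the full-dimensional $\mathcal D_\Sigma$ that it contains. Thus $2^p\ge2^n$. If $p=n$, the relation $\mathcal D_\Sigma=\mathcal C_S$ is a bijection between the $\Sigma$ and the $S$.

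Let $p=n$. The vector $-Ae_i$ lies in exactly the $2^{n-1}$ cones with $s_i=1$, and $e_i$ lies in exactly the others. A vector $t$ with $j$ nonzero components satisfies $\Sigma t\ge0$ for exactly $2^{n-j}$ matrices $\Sigma$. So $t(-Ae_i)$ and $t(e_i)$ each have one nonzero component. As they share no $\Sigma$, these components have the same position and opposite signs. Different indices $i$ partition the cones differently, and so give different positions.

We can therefore arrange, in exactly one way, that

$$t(-Ae_i)=e_i,\qquad t(e_i)=-e_i/\omega_i,\qquad\omega_i>0 .$$

In the expansion $q=\sum_i z_i(q)(-Ae_i)+\sum_iw_i(q)e_i$, all nonzero terms lie in one cone. Linearity on that cone gives (3.2), where $\Omega=\operatorname{diag}(\omega_i)$ and $Y_1,Y_2$ have columns $y(-Ae_i)$ and $y(e_i)$. □

From now on frugal forms are normalized as in (3.2), and $\Omega$ is called their *parameter*. Two forms are *similar* if a substitution $y\mapsto Wy+W'q$, with $W$ nonsingular, turns the equations (3.1) of one into those of the other. Similar forms have the same parameter.

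**Theorem 3.2** *Every simultaneous frugal form with parameter $\Omega$ is similar to*

$$t^{(k)}=Hy^{(k)}-\Omega^{-1}q,\qquad y^{(k+1)}=y^{(k)}-R\,(y^{(k)}-Vt^{(k)}_+), \tag{3.3}$$

*where $R$ is nonsingular and $HV=I-\Omega^{-1}A$. Conversely, every such iteration, with output $t_+$, is a frugal form.*

**Proof.** Put $R=I-F+GH$. Since $|t|=2t_+-t$, the step is

$$y\mapsto y-Ry+2Gt_++(K-GJ)q.$$

For $q>0$ we have $t(q)<0$, so near $y(q)$ the step is affine with matrix $I-R$. Uniqueness of the fixed point makes $R$ nonsingular.

Take $y-R^{-1}(K-GJ)q$ as the new state and put $V=2R^{-1}G$. This gives the second equation of (3.3), with $t=Hy+J'q$ for some $J'$. At the fixed point $y=Vz(q)$, so

$$z(q)-\Omega^{-1}w(q)=HVz(q)+J'q.$$

The choices $q=e_i$ give $J'=-\Omega^{-1}$, and the choices $q=-Ae_i$ give $HV=I-\Omega^{-1}A$.

Conversely, the fixed-point equations of (3.3) are equivalent to $y=Vt_+$ and $At_++q=\Omega(t_+-t)$. By Lemma 2.1, the latter has the unique solution $t=z(q)-\Omega^{-1}w(q)$. □

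**Corollary 3.1** *Let $\Omega$ be a positive diagonal matrix.*

*(i) If $A-\Omega$ is nonsingular, every simultaneous frugal form with parameter $\Omega$ and $d=n$ is similar both to a method (1.3) and to a method (1.4). In particular, the substitution*

$$x^{(k)}=z^{(k)}-\Omega^{-1}(Az^{(k)}+q) \tag{3.4}$$

*turns (1.4) into (1.3) with $M$ replaced by $M'=(\Omega-A)\Omega^{-1}M(\Omega-A)^{-1}\Omega$.*

*(ii) If $A-\Omega$ is singular, no method (1.4) with parameter $\Omega$ is similar to a method (1.3).*

**Proof.** Let $B=I-\Omega^{-1}A$ and $R=2(\Omega+M)^{-1}\Omega$. Every nonsingular $R$ arises from one $M$. With $t^{(k)}=Bz^{(k)}-\Omega^{-1}q$, the methods (1.4) and (1.3) are

$$z^{(k+1)}=z^{(k)}-R(z^{(k)}-t^{(k)}_+),\qquad x^{(k+1)}=x^{(k)}-R(x^{(k)}+\Omega^{-1}q-Bx^{(k)}_+).$$

So (1.4) is (3.3) with $(H,V)=(B,I)$, and (1.3) is (3.3) with $(H,V)=(I,B)$ and $y=x+\Omega^{-1}q$.

A similarity replaces $(H,R,V)$ by $(HW^{-1},WRW^{-1},WV)$. It preserves the rank of $H$, which proves (ii). In (i), both $H$ and $V$ are nonsingular, and we take $W=H$ or $W=V^{-1}$. For (1.4), the choice $W=B$ gives (3.4) and $M'$. □

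The matrix $M'$ need not be sparse or triangular when $M$ is. Hence (1.4) can be a cheap implementation of a member of Bai's class that would be expensive in the form (1.3). For $M=A$ we have $M'=A$.

We return to general frugal forms. If $q$ is interior to $\mathcal C_S$, then $St(q)>0$ by (3.2). Near $y(q)$ we therefore have

$$|t|=(S-\Lambda)^{-1}(Hy+Jq), \tag{3.5}$$

and the step is affine with iteration matrix $T_S=F+G(S-\Lambda)^{-1}H$.

**Theorem 3.3** *For every frugal form there is a constant $\gamma\neq0$ such that*

$$\det(I-T_S)=\gamma\,\frac{\det A[S]}{\det\Omega[S]}\qquad\text{for all }S .$$

**Proof.** Uniqueness of the fixed point makes $I-T_S$ nonsingular. Let

$$\mathcal M_S=\begin{pmatrix}I-F&0&-G\\-H&I&-\Lambda\\0&-S&I\end{pmatrix}.$$

Its trailing $2\times2$ block matrix has determinant $\det(I-S\Lambda)=1$ and Schur complement $I-T_S$. Thus $\det\mathcal M_S=\det(I-T_S)$.

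Let $\mathcal N$ consist of the first two block rows. By (3.2), the identity

$$\mathcal N\begin{pmatrix}Y_1z+Y_2w\\z-\Omega^{-1}w\\z+\Omega^{-1}w\end{pmatrix}=\begin{pmatrix}K\\J\end{pmatrix}(w-Az)$$

holds for $(z,w)=(e_i,0)$ and $(0,e_i)$, and hence for all $(z,w)$. Taking $w=Az$ gives a matrix $X$ with $n$ columns such that $\mathcal NX=0$. Its last two blocks are $I-\Omega^{-1}A$ and $I+\Omega^{-1}A$, so it has rank $n$.

Complete $X$ to a nonsingular matrix $(X',X)$. Then $\mathcal M_S(X',X)$ is block triangular with diagonal blocks $\mathcal NX'$ and $2(I-E+E\Omega^{-1}A)$. The first does not depend on $S$. The second has determinant $2^n\det A[S]/\det\Omega[S]$. □

## 4 Convergence analysis

Fix $\kappa>1$ and put $c=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. We first recall the known upper bound, compare [6]. Let $A$ be SPD with condition number $\kappa$, and take $M=A$ and $\Omega=\sqrt{\lambda_{\min}\lambda_{\max}}\,I$ in (1.4). The errors $e^{(k)}=z^{(k)}-z(q)$ satisfy

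$$\|(\Omega+A)e^{(k+1)}\|\le\|(A-\Omega)e^{(k)}\|\le c\|(\Omega+A)e^{(k)}\|,$$

and so

$$\|z^{(k)}-z(q)\|\le\sqrt\kappa\,c^k\|z^{(0)}-z(q)\| . \tag{4.1}$$

For the lower bounds we use $A_Q=(I+cQ)^{-1}(I-cQ)$, where $Q\ne\pm I$ is symmetric and orthogonal. This matrix is SPD with eigenvalues $\kappa^{\pm1/2}$.

**Lemma 4.1** *For $A=A_Q$ we have $\det A[S]=\det(I-cQS)/\det(I+cQ)$. For $q\in\mathcal C_S$ we have $z(q)=Ex$ and $w(q)=(E-I)x$, where $x=-(I-cQS)^{-1}(I+cQ)q$.*

**Proof.** The vector $x=z(q)-w(q)$ satisfies $(AE+I-E)x=-q$. Both claims follow from $(I+cQ)(AE+I-E)=I-cQS$. □

We first build a ring of $\ell\ge2$ stages. Let $U$ be the Sylvester matrix of order $\nu$. Stage $a$, counted modulo $\ell$, has coordinates $\xi_a,\eta_a\in\mathbb R^\nu$. Put $f_a=(\xi_a+\eta_a)/\sqrt2$ and $g_a=(\xi_a-\eta_a)/\sqrt2$. With primes denoting the image, define the symmetric orthogonal matrix $Q_0$ of order $2\ell\nu$ by

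$$f'_{a+1}=Ug_a,\qquad g'_a=Uf_{a+1}.$$

Given signature matrices $\Sigma_1,\dots,\Sigma_\ell$, let $S_0$ multiply $\xi_a$ by $\Sigma_a$ and $\eta_a$ by $-\Sigma_a$, and put $E_0=(I+S_0)/2$. Fix a unit vector $\psi_0$ whose only nonzero part is $f_1$.

**Lemma 4.2** *Suppose that $U\Sigma_\ell\cdots U\Sigma_1=\chi I$ with $\chi=\pm1$. For $0<\lambda<1$ and $\varepsilon=\lambda^\ell$,*

$$\det(I-\lambda Q_0S_0)=(1-\varepsilon\chi)^{2\nu},\qquad\psi_0^TE_0(I-\lambda Q_0S_0)^{-1}\psi_0=\frac{1+\varepsilon\chi}{2(1-\varepsilon^2)} .$$

**Proof.** The matrix $S_0$ maps $(f_a,g_a)$ to $(\Sigma_ag_a,\Sigma_af_a)$. Hence $Q_0S_0$ acts by

$$f'_{a+1}=U\Sigma_af_a,\qquad g'_a=U\Sigma_{a+1}g_{a+1}.$$

These are two block cycles of length $\ell$. The products around them are $\chi I$ and $U\Sigma_1\cdots U\Sigma_\ell=U(\chi I)^TU=\chi I$, which gives the determinant.

The vector $x=(I-\lambda Q_0S_0)^{-1}\psi_0$ has only $f$-parts, while $S_0\psi_0$ has only a $g$-part. Thus $\psi_0^TE_0x=\frac12\psi_0^Tx=\frac12\sum_{j\ge0}(\varepsilon\chi)^j$. □

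A method could adapt its evaluation order to this ring. We prevent this by placing the ring behind switches that are operated by the active set, and hence by $q$. The switches can then be set after the method has been chosen.

**Lemma 4.3** *Let $b,r\ge1$ and $m\ge2$, and put $\nu=2^b$, $\mu=2m\nu$ and $\varepsilon=c^{10m}$. There is a symmetric orthogonal $Q\neq\pm I$ of order $n$, where $\mu\le n\le5(2^{r+1}\mu)^2$, with the following property. For any $r$ frugal forms for $A_Q$, there are a unit vector $\psi$, a constant $\gamma'>0$ and signature matrices $S=S(u,v)$, indexed by $u,v\in\mathbb F_2^{b(m-1)}$, such that:*

*(i) each sign $s_i$ depends on $u$ only or on $v$ only;*

*(ii) with $\chi=(-1)^{u\cdot v}$,*

$$\det(I-cQS)=\gamma'(1-\varepsilon\chi)^{2\nu},\qquad\psi^TE(I-cQS)^{-1}\psi=\frac{1+\varepsilon\chi}{2(1-\varepsilon^2)};$$

*(iii) for each of the forms, $(S-\Lambda)^{-1}=\sum_{i=0}^{\mu^2}\phi_i(u)\Theta_i(v)$ with scalars $\phi_i(u)$, $\phi_0=1$, and matrices $\Theta_i(v)$.*

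**Proof.** *The matrix.* Take the ring with $\ell=2m$, which has order $n_0=2\mu$. Let $n_1$ be the least power of two with $n_1\ge2^r\mu$. The coordinates of $\mathbb R^n$ consist of $n_1$ *ports* $e_1,\dots,e_{n_1}$ and of $n_1+n_0$ blocks of size $2n_1$, called *switches*. Thus $n\le5n_1^2$.

In each switch we use the columns of the Sylvester matrix of order $2n_1$ as an orthonormal basis. Denote them by $\alpha_{i,0},\alpha_{i,1},\dots$ in the first $n_1$ switches ($1\le i\le n_1$), and by $\beta_{j,0},\beta_{j,1},\dots$ in the others ($1\le j\le n_0$). Let $Q$ exchange

$$e_i\leftrightarrow\alpha_{i,0},\qquad\alpha_{i,j}\leftrightarrow\beta_{j,i}\qquad(1\le i\le n_1,\ 1\le j\le n_0).$$

Let it act as $Q_0$ on $\beta_{1,0},\dots,\beta_{n_0,0}$ and fix the remaining basis vectors. Then $Q$ is symmetric and orthogonal.

*The signs.* Apply Lemma 2.3 to the $r$ evaluation orders, restricted to the ports, to obtain $\mathcal X$ and $\mathcal Y$. Let $\pi$ map the $\mu$ coordinates of the odd stages of the ring bijectively to $\mathcal X$, and those of the even stages to $\mathcal Y$.

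Write $u=(u_1,\dots,u_{m-1})$ and $v=(v_1,\dots,v_{m-1})$ with blocks in $\mathbb F_2^b$. Put $u_0=u_1+\dots+u_{m-1}$ and $v_0=v_m=0$, and define $S_0$ by

$$\Sigma_{2a+1}=D(u_a),\qquad\Sigma_{2a+2}=D(v_a+v_{a+1})\qquad(0\le a<m).$$

With factors ordered by decreasing $a$, (2.1) gives

$$U\Sigma_{2m}\cdots U\Sigma_1=\prod_a\Pi(v_{a+1}+v_a)D(u_a)=\prod_a\Pi(v_a)D(u_a)\Pi(v_a)=\chi I .$$

Give port $\pi(j)$ the $j$th sign of $S_0$. Any two basis vectors of a switch are exchanged by some signature matrix on that switch. So we can choose fixed signs on the switches such that, for each $j$, the matrix $S$ exchanges

$$\alpha_{\pi(j),0}\leftrightarrow\alpha_{\pi(j),j},\qquad\beta_{j,0}\leftrightarrow\beta_{j,\pi(j)}.$$

Set all other signs to 1. Then (i) holds.

*Proof of (ii).* Consider the five mutually orthogonal subspaces spanned by

$$\{e_{\pi(j)}\},\quad\{\alpha_{\pi(j),0}\},\quad\{\beta_{j,\pi(j)}\},\quad\{\beta_{j,0}\},\quad\{\alpha_{\pi(j),j}\}.$$

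The matrix $QS$ maps each to the next, cyclically, with matrices $S_0,I,Q_0,I,I$. Their sum is invariant under $Q$ and $S$. So is its orthogonal complement, on which $QS$ does not depend on $(u,v)$.

Therefore $\det(I-cQS)=\gamma'\det(I-c^5Q_0S_0)$, and the compression of $(I-cQS)^{-1}$ to the first subspace is $(I-c^5Q_0S_0)^{-1}$. On that subspace $E$ acts as $E_0$. Let $\psi$ be the copy of $\psi_0$ there, and apply Lemma 4.2 with $\lambda=c^5$.

*Proof of (iii).* Cut the evaluation order into two segments, one containing $\mathcal X$ and the other $\mathcal Y$. Then $S-\Lambda$ is block triangular. Write the inverses of its diagonal blocks as $\Gamma(u)$ and $\Gamma'(v)$. The blocks of $(S-\Lambda)^{-1}$ are $\Gamma$, $\Gamma'$, zero, and a product of $\Gamma$, $\Gamma'$ and a constant matrix. So $(S-\Lambda)^{-1}$ is affine in $\Gamma(u)$, with coefficients depending on $v$ only.

Let $\Gamma_0=\Gamma(0)$ and $\Delta=\Gamma_0^{-1}-\Gamma^{-1}$. The matrix $\Delta$ is diagonal and supported on $\mathcal X$. Two uses of the resolvent identity give

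$$\Gamma=\Gamma_0+\Gamma_0(\Delta+\Delta\Gamma\Delta)\Gamma_0 .$$

The middle factor is supported on $\mathcal X\times\mathcal X$. Take its $\mu^2$ entries as $\phi_1(u),\dots,\phi_{\mu^2}(u)$. □

To compare methods with different state spaces, we start each from its exact state $y(q')$ for a nearby problem. The initial discrepancy is measured by

$$\operatorname{dist}(q,q')=\max\{\|q-q'\|,\ \|z(q)-z(q')\|,\ \|w(q)-w(q')\|\}.$$

For (1.4), this start is the nonnegative initial vector $z(q')$, and (4.1) bounds the error by $\sqrt\kappa\,c^k\operatorname{dist}(q,q')$.

**Theorem 4.1** *For every $k\ge1$ there is an SPD matrix $A$ with eigenvalues $\kappa^{\pm1/2}$ and the following property. Take any $k$ frugal forms for $A$ that have the same state space, of any dimension, and the same fixed-point map $y(\cdot)$. Then there are $q\ne q'$ such that applying the forms in turn to (1.1), from $y^{(0)}=y(q')$, gives*

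$$\|z^{(k)}-z(q)\|\ge\frac{1-c}{4}\,c^{20(k+1)}\operatorname{dist}(q,q'). \tag{4.2}$$

**Proof.** Use Lemma 4.3 with $r=k$ and $m=2k+2$. Since $\mu=2m\nu$ and $m-1=2k+1$, we can take $b$ so large that

$$(\mu^2+1)^k\le\tfrac34\nu^{m-1}. \tag{4.3}$$

Let $A=A_Q$ and $h=-(I+cQ)^{-1}\psi$. For each $S=S(u,v)$, choose $q'$ interior to $\mathcal C_S$ and put $q=q'+\delta h$.

For $\delta=0$ the state remains $y(q')$, and Theorem 3.1 gives $St^{(j)}>0$ in all $k$ steps. By continuity this persists for small $\delta>0$, and also $q\in\mathcal C_S$. Lemmas 4.1 and 4.3(ii) then give

$$\operatorname{dist}(q,q')\le\frac\delta{1-c},\qquad\psi^T(z(q)-z(q'))=\delta\,\frac{1+\varepsilon\chi}{2(1-\varepsilon^2)} . \tag{4.4}$$

Formula (3.5) holds in every step. Subtracting the run with $\delta=0$ leaves a linear recursion with initial state zero and right-hand side $\delta h$. Hence

$$\psi^T(z^{(k)}-z(q'))=\delta\,\zeta(u,v),$$

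where $\zeta$ depends on $(u,v)$ only through the $k$ matrices $(S-\Lambda_j)^{-1}$, one for each step, and is affine in each of them.

By Lemma 4.3(iii), $\zeta$ is a sum of $(\mu^2+1)^k$ products of a function of $u$ and a function of $v$, and one of the functions of $u$ is the constant 1. So the matrix with entries $(2(1-\varepsilon^2)\zeta(u,v)-1)/\varepsilon$ has rank at most $(\mu^2+1)^k$. By (4.3) and Lemma 2.2, some entry differs from $\chi$ by at least $\frac12$. For that $(u,v)$, (4.4) gives

$$|\psi^T(z^{(k)}-z(q))|\ge\frac{\delta\varepsilon}4\ge\frac{1-c}4\,\varepsilon\operatorname{dist}(q,q').$$

Since $\varepsilon=c^{20(k+1)}$, this proves (4.2). □

As $\log(1/c)\sim2/\sqrt\kappa$ for large $\kappa$, the bounds (4.1) and (4.2) show that the optimal worst-case number of steps per digit has order $\sqrt\kappa$. The theorem covers, for instance, (1.4) with $M$ and $\Omega$ changing at every step, and projected SOR with a new ordering in every sweep, provided that these choices do not depend on $q$ or the iterates.

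For a single form, the usual measure is the *convergence factor* $\varrho=\max_S\rho(T_S)$. Any estimate $\|y^{(k)}-y(q)\|\le C_q\theta^k\|y^{(0)}-y(q)\|$, valid for all $q$ and $k$ and all $y^{(0)}$ near $y(q)$, forces $\theta\ge\varrho$.

**Theorem 4.2** *There is a sequence of SPD matrices of condition number $\kappa$ and orders $n\to\infty$ such that any frugal forms for them, with $d$ bounded by a polynomial in $n$, satisfy $\liminf\varrho\ge c^{20}$.*

**Proof.** Use Lemma 4.3 with $r=1$, $m=b^2$ and $b\to\infty$. Then $\log d=O(b)$. We need only consider forms with $\varrho<c$, for which

$$\log\det(I-T_S)=-\sum_{j\ge1}\frac{\operatorname{tr}T_S^j}{j}.$$

Also, $\log(1-\varepsilon\chi)=\frac12\log(1-\varepsilon^2)-\chi\operatorname{artanh}\varepsilon$. Theorem 3.3 and Lemmas 4.1 and 4.3(ii) therefore yield

$$2\nu\,\chi\operatorname{artanh}\varepsilon=\text{const}-\sum_{i:\,s_i=1}\log\omega_i+\sum_{j\ge1}\frac{\operatorname{tr}T_S^j}{j}. \tag{4.5}$$

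Let $k$ be the largest integer with $(\mu^2+1)^k+2\le\frac34\nu^{m-1}$. Since $\log_2(\mu^2+1)=2b+O(\log b)$, we have $k/m\to\frac12$.

Regard the terms of (4.5) as matrices indexed by $(u,v)$. By Lemma 4.3(i), the first two terms on the right together have rank at most 2. By Lemma 4.3(iii), the sum over $j\le k$ is a polynomial of degree at most $k$ in $\phi_1(u),\dots,\phi_{\mu^2}(u)$, with coefficients depending on $v$. Its rank is thus at most $(\mu^2+1)^k$. The remaining terms sum to at most $d\varrho^{k+1}/(1-c)$ in absolute value. Lemma 2.2 now gives

$$\frac{d\varrho^{k+1}}{1-c}\ge\nu\operatorname{artanh}\varepsilon\ge c^{10m}.$$

Take $(k+1)$th roots, and use $\log d=o(k)$ and $10m/(k+1)\to20$. □

For simultaneous forms no switches are needed, and the same argument gives the exact exponent.

**Theorem 4.3** *Let $n=2\ell\ge4$, and let $A=A_{Q_0}$ for the ring with $\nu=1$. Every simultaneous frugal form for $A$ satisfies*

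$$\varrho\ge c\left(\frac{1-c}d\right)^{2/n}.$$

*For simultaneous forms and $k=\ell-1$, the conclusion of Theorem 4.1 holds for this $A$, with the right side of (4.2) replaced by $\frac{1-c}2c^{k+1}\operatorname{dist}(q,q')$.*

**Proof.** Here $\Sigma_a=\sigma_a=\pm1$. Lemma 4.2 applies with $\chi=\sigma_1\cdots\sigma_\ell$ and $\varepsilon=c^\ell$. On $\{\pm1\}^\ell$ the function $\chi$ is orthogonal to every polynomial of degree less than $\ell$, so such a polynomial differs from $\chi$ by at least 1 somewhere. We use this in place of Lemma 2.2, with $S=S_0$ and $\psi=\psi_0$.

Now $(S-\Lambda)^{-1}=S$ is linear in $\sigma$. If $\varrho<c$, all terms on the right of (4.5) have degree less than $\ell$, except those with $j\ge\ell$. Hence $d\varrho^\ell/(1-c)\ge c^\ell$, which proves the first claim. In the proof of Theorem 4.1, $\zeta$ has degree at most $k<\ell$, so $|\psi^T(z^{(k)}-z(q))|\ge\delta\varepsilon/2$ for some $\sigma$. This proves the second claim. □

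Thus (1.4), with $M=A$ and the scalar parameter of (4.1), has the best worst-case convergence factor on SPD matrices among all simultaneous frugal forms with $\log d=o(n)$.

## 5 Examples

The following examples are exact and involve no numerical experiments.

**Example 5.1.** Let $A=\operatorname{tridiag}(-1,2,-1)$ have order 2, let $\Omega=2I$, and let $M$ be the lower triangular part of $A$. Then $\Omega-A$ exchanges the two coordinates, and Corollary 3.1 gives $M'=M^T$. Under (3.4), the forward Gauss-Seidel version of (1.4) is the backward Gauss-Seidel version of (1.3).

**Example 5.2.** For the same tridiagonal matrix of order 3 and $\Omega=2I$, the matrix $B=I-\Omega^{-1}A$ has rank 2. Take $H=B$ in (3.3), and let $V$ be the orthogonal projector onto the range of $B$. Then $HV=B$ and both factors are singular. This frugal form has $d=n$ but is similar to neither (1.3) nor (1.4).

**Example 5.3.** The matrix of Theorem 4.3 is a multiple of $I-\tau Q_0$, where $\tau=2c/(1+c^2)$. For even $\ell$, the matrix $Q_0$ couples odd stages only with even stages. Apply projected SOR with the odd stages first and relaxation parameter $1+c^2=2/(1+\sqrt{1-\tau^2})$.

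The rows of $T_S$ with $s_i=-1$ vanish, and $T_S[S]$ is the SOR matrix of $A[S]$. The matrix $A[S]$ is consistently ordered, with Jacobi eigenvalues in $[-\tau,\tau]$. By Young's theorem [22], all eigenvalues of $T_S[S]$ have modulus $c^2$. Hence $\varrho=c^2$, so the restriction to simultaneous forms in Theorem 4.3 cannot be dropped.

## 6 Conclusion

For a P-matrix, every equivalent form with the minimal number $n$ of absolute values contains the modulus variable $z-\Omega^{-1}w$. The simultaneous forms arise from the factorizations of $I-\Omega^{-1}A$, and the methods of Bai and of Wu and Li are the two trivial factorizations. A new frugal form may lower the cost of a step or suit a particular matrix. In the worst case over SPD matrices of a given condition number, it can improve the asymptotic number of steps per digit by a factor of at most 20, and not at all if it is simultaneous.

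We do not claim that the constant 20 is sharp. The results do not cover methods whose coefficients adapt to the iterates, such as Newton or Krylov methods. Nor do they cover steps with more than $n$ absolute values, unless these are compositions of frugal forms with a common fixed point. Whether a bound like Theorem 4.2 holds for nested forms on $H_+$-matrices is left open.
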